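# When a low-order correction for measurement error cannot do harm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to allow for measurement error in density estimation is to subtract from the ordinary kernel estimator a multiple of its Laplacian, which amounts to deconvolving as if the errors were Laplace. We ask whether this can be worse than ignoring the error, when both estimators use the normal kernel and the non-random bandwidth that is optimal for the density of the observed data. For every error distribution and every dimension $d$, we compute exactly the supremum of the ratio of the two mean integrated squared errors, over all sample sizes and all square integrable target densities. For isotropic normal or Laplace errors, among others, with correctly specified variance, the supremum is $\max\{1,(d+2)/4\}$. In dimensions one and two, the correction then strictly reduces the risk, whatever the target, the sample size and the error variance. In higher dimensions the same guarantee holds if and only if we correct for at most a fraction $8/(d+6)$ of the variance. We also show that, among regular univariate second order kernels with Fourier transform between zero and one, only the normal kernel gives such a guarantee.

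**Key words and phrases:** bandwidth, deconvolution, dominance, error misspecification, finite sample, kernel method.

**Running title:** Low-order correction.

## 1 Introduction

Suppose we observe independent and identically distributed vectors $Y_1,\ldots,Y_n$ in $\mathbb R^d$, where

$$Y_j=X_j+\varepsilon_j,\qquad X_j\sim f_X, \tag{1.1}$$

the error $\varepsilon_j$ is independent of $X_j$, and the goal is to estimate the density $f_X$. If the error distribution is known, we can use the deconvolution kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990), whose optimal rates were established by Fan (1991). Often, little more than the error variance is available. Let $K$ be a kernel, $h>0$ a bandwidth and $K_h=h^{-d}K(\cdot/h)$, and let $\Delta$ denote the Laplacian. For $v\ge0$, put

$$\widehat f_v(x;h)=\frac1n\sum_{j=1}^n\Big(K_h-\frac v2\,\Delta K_h\Big)(x-Y_j). \tag{1.2}$$

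Then $\widehat f_0$ is the usual kernel estimator of the density $f_Y$ of the data, and it ignores the error. When $d=1$ and $v=\operatorname{Var}(\varepsilon)$, $\widehat f_v$ is the second order version of the low-order estimator of Carroll and Hall (2004). It is also the deconvolution kernel estimator constructed for a Laplace error of variance $v$, whether or not the error is Laplace.

Delaigle (2008) showed that this estimator is consistent when the error variance tends to zero as $n\to\infty$; see van Es and Gugushvili (2010) for further theory in that setting. In her simulations, $\widehat f_v$ clearly improved on $\widehat f_0$ even for moderately large errors. More surprisingly, it did so with the bandwidth designed for estimating $f_Y$, which takes no account of the deconvolution step, and she asked when such bandwidths might be adequate. On the other hand, deconvolution is not always beneficial. Meister (2004) proved that a misspecified error density can make the risk diverge, and in several of the experiments of Comte, Rozenholc and Taupin (2007), ignoring the error was better than deconvolving with the correct error density. In related work, Kent and Ruppert (2022) obtain rates for a penalized deconvolution of a given estimator of $f_Y$ when the error is known, and Liang (2025) studies corrections of the distribution of $Y$ that use only low-order error moments.

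These results are asymptotic or numerical, or, like the exact calculations of Wand (1998), they concern particular targets. They leave open a basic question. *If we have tuned a kernel estimator for the data at hand, and then apply the correction (1.2), how much can we lose?* We are not aware of an earlier result that answers it for all targets and sample sizes, or of one showing that a deconvolution step can be guaranteed to help.

In section 2 we answer the question exactly, for the normal kernel, square integrable targets and the bandwidth that minimizes the Mean Integrated Squared Error (MISE) for $f_Y$. We obtain the worst ratio of the two risks for every error distribution, and a necessary and sufficient condition for the correction never to do harm. With $v$ equal to the error variance, the condition holds for isotropic normal and Laplace errors if $d\le2$, and it fails for every centred error with isotropic covariance if $d\ge3$. In section 3 we study large samples, where data-driven bandwidths are allowed, and small errors of arbitrary shape. In section 4 we show that the normal kernel and the low order of the correction are both essential. We conclude in section 5. The proofs are in the appendix.

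## 2 Finite-sample properties of the corrected estimator

Write $\phi_T$ for the characteristic function of a random vector $T$, or the Fourier transform of a function $T$, and $\|\cdot\|$ for the norm of $\mathcal L_2(\mathbb R^d)$. Define

$$M_v(h)=\mathrm E\|\widehat f_v(\cdot;h)-f_X\|^2,\qquad M_Y(h)=\mathrm E\|\widehat f_0(\cdot;h)-f_Y\|^2 .$$

We want to compare $M_v$ with $M_0$. The function $M_Y$ is the criterion that standard bandwidth selectors try to minimize, and $h_Y$ will denote any of its global minimizers. We use the following conditions.

**Condition A**

(A1) $f_X\in\mathcal L_2$;

(A2) $K$ is the standard normal density on $\mathbb R^d$;

(A3) $h$ is non-random and $M_Y'(h)\ge0$.

Condition (A3) says that $h$ does not undersmooth $f_Y$. It holds for $h_Y$, and for each local minimizer of $M_Y$, of which there can be several (Marron and Wand (1992)). Condition A requires no smoothness of $f_X$ and nothing at all of the error.

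The comparison is governed by the function

$$a_v(t)=\Big|1-\Big(1+\frac{v|t|^2}2\Big)\phi_\varepsilon(t)\Big|^2+\frac{d+2}{16}\,v^2|t|^4|\phi_\varepsilon(t)|^2 . \tag{2.1}$$

In particular $a_0=|1-\phi_\varepsilon|^2$, and

$$a_0(t)-a_v(t)=v|t|^2\Big\{\operatorname{Re}\phi_\varepsilon(t)-\Big(1+\frac{d+6}{16}\,v|t|^2\Big)|\phi_\varepsilon(t)|^2\Big\}. \tag{2.2}$$

**Theorem 2.1.** *Under Condition A, for every error distribution, every $n\ge1$ and every $v>0$,*

$$M_0(h)-M_v(h)>\frac1{(2\pi)^d}\int e^{-h^2|t|^2/2}\,|\phi_X(t)|^2\{a_0(t)-a_v(t)\}\,dt. \tag{2.3}$$

The sample size does not appear on the right of (2.3), except through $h$. This allows us to solve the worst case problem. Below, a positive number divided by zero is read as $\infty$.

**Theorem 2.2.** *Fix the error distribution and $v>0$, assume (A2), and let*

$$\rho=\max\Big\{1,\ \sup_{t\ne0}\frac{a_v(t)}{a_0(t)}\Big\}.$$

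*(i) Under (A1) and (A3), $M_v(h)<\rho\,M_0(h)$ for every $n\ge1$.*

*(ii) The supremum of $M_v(h_Y)/M_0(h_Y)$, over all $n\ge1$ and all densities $f_X\in\mathcal L_2$, equals $\rho$.*

*(iii) Consequently, $M_v(h_Y)<M_0(h_Y)$ for all such $n$ and $f_X$ if and only if*

$$\operatorname{Re}\phi_\varepsilon(t)\ \ge\ \Big(1+\frac{d+6}{16}\,v|t|^2\Big)|\phi_\varepsilon(t)|^2\quad\text{for all }t. \tag{2.4}$$

We say that $v$ is *safe* when (2.4) holds. For symmetric errors on the line, this reads $0\le\phi_\varepsilon(t)\le(1+7vt^2/16)^{-1}$.

Let $\mathcal S$ be the class of errors that have a covariance matrix of the form $\sigma^2I$, with $\sigma>0$, and satisfy

$$0\le\phi_\varepsilon(t)\le(1+\sigma^2|t|^2/2)^{-1}\quad\text{for all }t. \tag{2.5}$$

We call the error Laplace when the upper bound is an equality.

**Corollary 2.1.** *Suppose $\varepsilon$ has mean zero and covariance matrix $\sigma^2I$, and let $v=\tau\sigma^2$ with $\tau,\sigma>0$. Then*

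$$\rho\ \ge\ \max\Big\{1,\ (1-\tau)^2+\frac{d+2}4\,\tau^2\Big\},$$

*with equality if $\varepsilon\in\mathcal S$. In particular:*

*(i) if $\varepsilon\in\mathcal S$, then $v$ is safe if and only if $\tau\le8/(d+6)$;*

*(ii) if $\varepsilon\in\mathcal S$ and $v=\sigma^2$, then $\rho=\max\{1,(d+2)/4\}$;*

*(iii) if $d\ge3$, then $v=\sigma^2$ is never safe.*

Thus, for errors in $\mathcal S$ and $d\le2$, the usual correction always helps. When $d=1$, it continues to do so if we underestimate the error variance by any amount, or overestimate it by a factor of up to $8/7$.

**Error distributions.** The class $\mathcal S$ contains the isotropic normal distributions. It is closed under scaling and convolution, because $(1+x)(1+y)\ge1+x+y$ for $x,y\ge0$. Hence it contains the $p$-fold Laplace errors used by Delaigle (2008), and it is preserved by averaging replicated measurements. For $d=1$ it contains the logistic and hyperbolic secant distributions, which are infinite convolutions of Laplace distributions, and the symmetric triangular distribution, since $\sin^{-2}y\ge y^{-2}+1/3$. A vector with independent components from $\mathcal S$, of equal variances, is again in $\mathcal S$.

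Condition (2.4) covers heavier tails too. For Student errors with five degrees of freedom, $\phi_\varepsilon(t)=(1+u+u^2/3)e^{-u}$ with $u=\sqrt3\,\sigma|t|$, and expanding $e^u$ to fifth order shows that $v=\sigma^2$ is safe. For Cauchy errors of scale $b$ on the line, every $v\le16b^2/7$ is safe, because $e^y\ge1+y^2$ for $y\ge0$. In contrast, no $v>0$ is safe if $\operatorname{Re}\phi_\varepsilon$ takes a negative value, as it does for uniform errors.

**Bandwidths.** Condition (A3) cannot be dropped. Suppose that $M_Y'(h)<0$ for error-free data, and take $\varepsilon=\sigma Z$ and $v=\sigma^2$. Identity (A.4) of the appendix then gives $M_v(h)>M_0(h)$ for all small $\sigma$.

The condition can, however, be ensured from the variance of the data alone. The next result is a finite-sample version of the maximal smoothing principle of Terrell (1990).

**Proposition 2.1.** *Let $d=1$, assume (A1) and (A2), and suppose that $\operatorname{Var}(Y)=s_Y^2<\infty$. Put $\kappa_n=\{243/(70\sqrt\pi\,n)\}^{1/5}\approx1.144\,n^{-1/5}$. For every $n\ge1$, (A3) holds whenever*

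$$h\ \ge\ \kappa_n\,s_Y\,(1-3\kappa_n^2/4)^{-1/2}.$$

## 3 Large samples and small errors

### 3.1 Large samples

The following theorem shows that (2.3) is asymptotically an equality at $h_Y$, and extends the comparison to bandwidths computed from the data. Its integrability condition is automatic when some $v>0$ is safe, since then $|t|^2\phi_\varepsilon(t)$ is bounded.

**Theorem 3.1.** *Fix $f_X$, the error distribution and $v\ge0$. Assume (A1), (A2) and $\int|t|^4|\phi_Y|^2<\infty$. As $n\to\infty$,*

$$M_v(h_Y)\to A(v)\equiv\frac1{(2\pi)^d}\int|\phi_X|^2a_v=\Big\|f_Y-\frac v2\Delta f_Y-f_X\Big\|^2+\frac{d+2}{16}\,v^2\|\Delta f_Y\|^2 .$$

*Further, $\|\widehat f_v(\cdot;\widehat h)-f_X\|^2\to A(v)$ in probability, for any random bandwidth such that $\widehat h/h_Y\to1$ in probability.*

For $v>0$, the last term of $A(v)$ is a variance that does not vanish. So, for a fixed error, $h_Y$ does not suffice for consistency, even when the error really is Laplace. Nevertheless, this variance is tied to the bias that the correction removes. For Laplace errors and $v=\tau\sigma^2$,

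$$\frac{A(v)}{A(0)}=(1-\tau)^2+\frac{d+2}4\,\tau^2$$

for every target. When $d=1$ and $\tau=1$ the limiting ratio is $3/4$. The best choice, $\tau=4/(d+6)$, gives $(d+2)/(d+6)$.

For $d=1$, $\varepsilon\in\mathcal S$ and $v=\sigma^2$, (2.2) gives $A(0)-A(v)\ge\sigma^4\|f_Y''\|^2/16>0$. Moreover $M_0(h)\ge A(0)$ for all $h$, because $0\le\phi_\varepsilon\le1$. In that case, for $n$ large, $\widehat f_v(\cdot;h_Y)$ beats the uncorrected estimator at every non-random bandwidth.

### 3.2 Small errors

In the small error model of Delaigle (2008), we can dispense with (2.4), at the price of a restriction on $\sigma$ that depends on the target.

**Theorem 3.2.** *Let $\varepsilon=\sigma Z$, where $Z$ has mean zero and identity covariance matrix, and let $v=\tau\sigma^2$. Assume (A1), (A2) and $\Delta f_X\in\mathcal L_2$. For $\tau>0$, $\tau\ne8/(d+6)$, there is a $\sigma_0>0$, depending only on $f_X$, $\tau$ and the distribution of $Z$, such that for each $0<\sigma\le\sigma_0$:*

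*(i) if $\tau<8/(d+6)$, then $M_v(h)<M_0(h)$ for all $n\ge1$ and all $h$ satisfying (A3);*

*(ii) if $\tau>8/(d+6)$, then $M_v(h_Y)>M_0(h_Y)$ for all sufficiently large $n$.*

Take $\tau=1$. On the line, correcting a small enough error helps at all sample sizes simultaneously, whatever the shape of the error distribution. For $d\ge3$, it eventually does harm, for every target covered by the theorem.

## 4 The kernel and the order of the correction

With the normal kernel, $\widehat f_0$ solves the heat equation in the variable $h^2$ (see Chaudhuri and Marron (2000)), so that $\widehat f_v=\widehat f_0-v\,\partial\widehat f_0/\partial(h^2)$. This is why the first order condition for the bandwidth controls the cost of the correction. We now show that, for $d=1$, no other kernel in a broad class can take its place.

**Condition B**

(B1) $\phi_K$ is real, even and twice continuously differentiable, with $\phi_K(0)=1$ and $\phi_K''(0)<0$;

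(B2) $0\le\phi_K(t)<1$ for $t\ne0$;

(B3) $t^2\phi_K(t)$ is bounded and square integrable.

Condition (B2) is natural, since kernels whose Fourier transform leaves $[0,1]$ are inadmissible (Cline (1988)). Condition B holds for the normal kernel, and for the kernel with $\phi_K(t)=(1-t^2)^3\,1_{[-1,1]}(t)$ that is commonly used in deconvolution.

**Theorem 4.1.** *Let $d=1$, and suppose that $K$ satisfies Condition B and is not a normal density. For every random variable $Z$, there exist $n$, $\sigma>0$ and a density $f_X\in\mathcal L_2$ such that, when $\varepsilon=\sigma Z$, we have $M_v(h_Y)>M_0(h_Y)$ for every $v>0$.*

**Higher orders.** Return to the normal kernel, and replace $1+v|t|^2/2$ by $1/\phi_\eta(t)$, for a working error $\eta$ such that $|t|^2\phi_\eta(t)\to0$ as $|t|\to\infty$. In the setting of Theorem 3.1, $nh_Y^{d+4}$ has a finite positive limit. The integrated variance of the resulting estimator at $h=h_Y$ is at least

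$$\frac1{(2\pi)^dn}\int_{1\le h|t|\le2}e^{-h^2|t|^2}\,\frac{1-|\phi_Y(t)|^2}{|\phi_\eta(t)|^2}\,dt,$$

which is of larger order than $(nh^{d+4})^{-1}$ and so tends to infinity. The same holds for univariate low-order estimators involving a derivative of order greater than two. In particular, for normal errors with $d\le2$ and the bandwidth $h_Y$, deconvolving with the wrong, Laplace, distribution always helps, whereas deconvolving with the right one eventually has infinite risk.

## 5 Conclusion

With the normal kernel and the bandwidth that is optimal for $f_Y$, the worst possible effect of the second order correction has a closed form, valid over all sample sizes and all square integrable targets. For errors in $\mathcal S$ and $d\le2$, the correction is always an improvement. This supports, without asymptotics, the practice of using a Laplace working error, and it is in line with the good performance of the $f_Y$ bandwidth reported by Delaigle (2008). It also suggests using the normal kernel for this estimator, and shrinking the correction when $d\ge3$.

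Our finite-sample results compare two estimators at the same non-random bandwidth. They do not assert dominance over an uncorrected estimator tuned with knowledge of $f_X$. For data-driven bandwidths we have only the asymptotic statement of Theorem 3.1, and a finite-sample guarantee for them remains open.

## A Proofs of the main results

Except in the proof of Theorem 4.1, we write

$$m=e^{-h^2|t|^2/2},\qquad s=v|t|^2/2,\qquad B=|\phi_Y|^2=|\phi_X\phi_\varepsilon|^2,\qquad c=(d+2)/4 .$$

**Risk identities.** The Fourier transform of $\widehat f_v$ is $(1+s)m$ times the empirical characteristic function of the data. By Parseval's identity,

$$(2\pi)^dM_v(h)=\int|\phi_X|^2|1-(1+s)m\phi_\varepsilon|^2+\frac1n\int(1+s)^2m^2(1-B), \tag{A.1}$$

$$(2\pi)^dM_Y(h)=\int B(1-m)^2+\frac1n\int m^2(1-B). \tag{A.2}$$

We have $M_Y(h)\to\infty$ as $h\to0$. As $h\to\infty$, $M_Y(h)$ tends to $\|f_Y\|^2$ from below, since $h^d\int(m^2-2mB)$ has a negative limit. Hence $h_Y$ exists. Differentiating (A.2),

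$$(2\pi)^dM_Y'(h)=2h\int|t|^2m\Big\{B(1-m)-\frac{m(1-B)}n\Big\}. \tag{A.3}$$

From (A.1),

$$(2\pi)^d\{M_0(h)-M_v(h)\}=\int\Big[2sm|\phi_X|^2\operatorname{Re}\phi_\varepsilon-(2s+s^2)m^2\Big\{B+\frac{1-B}n\Big\}\Big].$$

By (2.2), $|\phi_X|^2(a_0-a_v)=2s|\phi_X|^2\operatorname{Re}\phi_\varepsilon-\{2s+(1+c)s^2\}B$. Collecting terms, we find

$$M_0(h)-M_v(h)=\frac v{2h}M_Y'(h)+\Gamma(h)+Q(h), \tag{A.4}$$

where $\Gamma(h)$ is the right side of (2.3) and

$$Q(h)=\frac1{(2\pi)^d}\int s^2m\Big\{B(1+c-m)-\frac{m(1-B)}n\Big\}.$$

The main step is to show that $M_Y'(h)\ge0$ forces $Q(h)>0$. The next lemma does this using only $0\le B\le1$.

**Lemma A.1.** *Let $k=d/2+1$, so that $c=k/2$, and let $\nu(dx)=x^{k-1}e^{-x}dx$ on $(0,\infty)$. Let $0<p\le1$, and let $b:(0,\infty)\to[0,1]$ be measurable. If*

$$\int b\,(1-e^{-x})\,d\nu\ \ge\ p\int(1-b)\,e^{-x}\,d\nu, \tag{A.5}$$

*then*

$$\int b\,x\,(1+c-e^{-x})\,d\nu\ >\ p\int(1-b)\,x\,e^{-x}\,d\nu. \tag{A.6}$$

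**Proof of Lemma A.1.** We proceed in three steps.

*(a) Reduction to an indicator.* This is the classical bathtub argument (Lieb and Loss (2001), Theorem 1.14). Put $w(x)=1-(1-p)e^{-x}$ and $R(x)=x+cx/w(x)$. Then (A.5) and (A.6) are, respectively,

$$\int bw\,d\nu\ge p\int e^{-x}d\nu\qquad\text{and}\qquad\int bRw\,d\nu>p\int xe^{-x}d\nu .$$

As $w$ is positive and concave on $[0,\infty)$, $R$ is increasing. Since $w>pe^{-x}$, there is a $z\in(0,\infty)$ such that $\int_0^zw\,d\nu=p\int e^{-x}d\nu$. Now $(b-1_{(0,z]})\{R-R(z)\}\ge0$, so that, under (A.5),

$$\int bRw\,d\nu\ \ge\ \int_0^zRw\,d\nu+R(z)\Big(\int bw\,d\nu-\int_0^zw\,d\nu\Big)\ \ge\ \int_0^zRw\,d\nu .$$

It therefore suffices to prove (A.6) for $b=1_{(0,z]}$, for which (A.5) is an equality.

Divide the two sides of (A.6) by the corresponding sides of that equality. Let $\xi$ have density $g(x)$ proportional to $x^{k-1}e^{-x}(1-e^{-x})$ on $(0,z)$, and let $U$ be exponential with mean $1/2$. The claim becomes

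$$\mathrm E\Big(\xi+\frac{c\,\xi}{1-e^{-\xi}}\Big)\ >\ \frac{\int_z^\infty x^ke^{-2x}dx}{\int_z^\infty x^{k-1}e^{-2x}dx}=c+\frac zJ,\qquad J=\mathrm E(1+U/z)^{k-1},$$

where the equality follows by integrating by parts. Since $(x/2)\coth(x/2)\ge1$, we have

$$\frac x{1-e^{-x}}\ge1+\frac x2\qquad\text{and}\qquad\frac1{e^x-1}\ge\frac1x-\frac12. \tag{A.7}$$

By the first inequality, it is enough to show that

$$(1+k/4)\,(\mathrm E\xi/z)\,J>1. \tag{A.8}$$

*(b) We have $z\le2k/3$.* As $w\ge p$, the definition of $z$ gives $\nu(0,z]\le\int e^{-x}d\nu=2^{-k}k!/k$, where $k!$ denotes the gamma function at $k+1$. Two integrations by parts give

$$\nu(0,y]\ge k^{-1}y^ke^{-y}\{1+y/(k+1)\}.$$

Take $y=2k/3$, so that $y/(k+1)\ge2/5$, and use Stirling's bound $k!\le(2\pi k)^{1/2}(k/e)^ke^{1/(12k)}$. We obtain

$$\frac{\nu(0,2k/3]}{2^{-k}k!/k}\ \ge\ \frac75\Big(\frac{4e^{1/3}}3\Big)^k(2\pi k)^{-1/2}e^{-1/(12k)}.$$

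The right side is increasing for $k\ge3/2$ and exceeds $1.09$ at $k=3/2$. Hence $z\le2k/3$.

*(c) Proof of (A.8).* By (A.7) and (b), on $(0,z)$,

$$\frac{g'(x)}{g(x)}=\frac{k-1}x-1+\frac1{e^x-1}\ \ge\ \frac kx-\frac32\ \ge\ \frac{k(z-x)}{xz}.$$

Put $\zeta=1-\mathrm E\xi/z$. The function $x(z-x)g(x)$ vanishes at $0$ and $z$, so

$$0=\frac1z\int_0^z\{x(z-x)g(x)\}'\,dx\ \ge\ \mathrm E(1-2\xi/z)+k\,\mathrm E(1-\xi/z)^2\ \ge\ 2\zeta-1+\tfrac32\zeta^2 .$$

It follows that $\zeta<0.39$, that is, $\mathrm E\xi/z>0.61$.

If $k\ge2$, Bernoulli's inequality and (b) give $J\ge1+3(k-1)/(4k)\ge11/8$. If $k=3/2$, then $z\le1$, and an integration by parts followed by Jensen's inequality gives

$$J\ge\mathrm E(1+U)^{1/2}=1+\tfrac14\mathrm E(1+U)^{-1/2}\ge1+\tfrac14(2/3)^{1/2}>1.2 .$$

In all cases, the left side of (A.8) exceeds $(11/8)\times0.61\times1.2=1.0065$. □

**Proof of Theorem 2.1.** Let $b(x)$ be the average of $B$ over the sphere $h^2|t|^2/2=x$. In polar coordinates, $|t|^2m\,dt$ becomes a positive multiple of $\nu(dx)$, while $m=e^{-x}$ and $s=vx/h^2$. By (A.3), Condition (A3) is (A.5) with $p=1/n$, and the inequality $Q(h)>0$ is (A.6). The result follows from Lemma A.1 and (A.4). □

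We prove Theorem 3.1 next, because it is needed for Theorem 2.2.

**Proof of Theorem 3.1.** We have $M_Y(h_Y)\to0$, and the first term of (A.2) is positive and increasing in $h$. Hence $h_Y\to0$. At $h=h_Y$, (A.3) vanishes, and dominated convergence gives

$$\frac1n\int|t|^2m^2=\frac{h^2}2\int|t|^4B\ \{1+o(1)\}.$$

Thus $nh_Y^{d+4}$ has a finite positive limit. As $\int|t|^4m^2=(d+2)(2h^2)^{-1}\int|t|^2m^2$, the second term of (A.1) tends to $c\int s^2B$. The first term tends to $\int|\phi_X-(1+s)\phi_Y|^2$. This proves that $M_v(h_Y)\to A(v)$.

For the second statement, put

$$L_h=K_h-\tfrac v2\Delta K_h,\qquad e=f_Y-\tfrac v2\Delta f_Y-f_X,\qquad V=A(v)-\|e\|^2,$$

and $W_h=n^{-1}\sum_j\eta_j$, where $\eta_j=L_h(\cdot-Y_j)-L_h*f_Y$. Then $\widehat f_v(\cdot;h)-f_X=W_h+(L_h*f_Y-f_X)$, and the last term tends to $e$ in $\mathcal L_2$ as $h\to0$.

Take $h=\lambda h_Y$ with $\lambda>0$ fixed. We expand $\|W_h\|^2$ as in Hall (1984). Since $\|L_h*f_Y\|$ is bounded, $n^{-2}\sum_j\|\eta_j\|^2\to\lambda^{-d-4}V$. The density of $Y_1-Y_2$ is bounded by $\|f_Y\|^2$, so the off-diagonal part, which has mean zero, has variance at most

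$$2n^{-2}\|f_Y\|^2\|L_h*L_h\|^2=O(n^{-2}h^{-d-8})=O(h^d).$$

By the Cauchy–Schwarz and Young inequalities, the centred variable $\int W_he$ has variance at most

$$n^{-1}\|f_Y\|\,\|e\|^2\|L_h\|_{4/3}^2=O(h^{d/2}).$$

Hence $\|W_h\|^2\to\lambda^{-d-4}V$ and $\int W_he\to0$ in probability.

Finally, let $h_\pm=\lambda^{\pm1}h_Y$ with $\lambda>1$. As $m$ is decreasing in $h$, Parseval's identity gives

$$\|W_{\widehat h}-W_{h_+}\|^2\le\|W_{h_-}\|^2-\|W_{h_+}\|^2$$

on the event $h_-\le\widehat h\le h_+$, whose probability tends to one. Letting $n\to\infty$ and then $\lambda\downarrow1$ completes the proof. □

**Proof of Theorem 2.2.** *(i)* We may assume $\rho<\infty$. Note that

$$|1-m\phi_\varepsilon|^2-m\,a_0=(1-m)(1-m|\phi_\varepsilon|^2)\ge0 .$$

By Theorem 2.1 and (A.1),

$$M_v(h)-M_0(h)<\frac{\rho-1}{(2\pi)^d}\int|\phi_X|^2m\,a_0\le\frac{\rho-1}{(2\pi)^d}\int|\phi_X|^2|1-m\phi_\varepsilon|^2\le(\rho-1)M_0(h).$$

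*(ii)* By (i), the supremum is at most $\rho$. Let $q$ be a density whose characteristic function is supported in the unit ball. For $t_0\ne0$ and $L>2/|t_0|$, consider the density

$$f_X(x)=L^{-d}q(x/L)\{1+\cos(t_0\cdot x)\}.$$

Its characteristic function is

$$\phi_q(Lt)+\tfrac12\phi_q\{L(t-t_0)\}+\tfrac12\phi_q\{L(t+t_0)\},$$

and the three terms have disjoint supports. The functions $a_v$ and $a_0$ are even and continuous, they vanish at $0$, and $a_v(t_0)>0$. Therefore $A(v)/A(0)\to a_v(t_0)/a_0(t_0)$ as $L\to\infty$. By Theorem 3.1, the supremum is at least $a_v(t_0)/a_0(t_0)$.

It remains to show that it is at least one. Take $n=1$ and $f_X=L^{-d}q(\cdot/L)$. Dividing the data by $L$ leaves the ratio of the risks unchanged, and replaces $(f_X,\varepsilon,v)$ by $(q,\varepsilon/L,v/L^2)$. In the rescaled problem,

$$\|K\|^2h_Y^{-d}-\|q\|^2\le M_Y(h_Y)\le\|q\|^2,$$

so $h_Y\ge h_0$ for some $h_0>0$ not depending on $L$. As $|1-m\phi_\varepsilon|\ge1-m$, $M_0(h_Y)$ is bounded away from zero. The $\mathcal L_2$ distance between the two estimators is at most $vL^{-2}\|\Delta K_{h_0}\|/2$, which tends to zero as $L\to\infty$. Hence the ratio tends to one.

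*(iii)* By (2.2), $\rho=1$ if and only if (2.4) holds. Now apply (i) and (ii). □

**Proof of Corollary 2.1.** Where $\phi_\varepsilon\ne1$, put $y=s\phi_\varepsilon/(1-\phi_\varepsilon)$, so that $a_v/a_0=|1-y|^2+c|y|^2$. As $t\to0$, we have $1-\phi_\varepsilon(t)=\sigma^2|t|^2/2+o(|t|^2)$, and so $y\to\tau$. This gives the lower bound. Under (2.5), $0\le y\le\tau$ for all $t\ne0$, and equality follows from the convexity of $(1-y)^2+cy^2$. Finally, $(1-\tau)^2+c\tau^2\le1$ if and only if $\tau\le2/(1+c)=8/(d+6)$. □

**Proof of Proposition 2.1.** We use the following inequality of Terrell (1990): a density $g$ with variance $s_g^2$ and a square integrable second derivative satisfies $\|g''\|^2\ge35/(243s_g^5)$. Let $g$ be the convolution of $f_Y$ with the $N(0,3h^2/4)$ density. Since $1-e^{-x}\ge xe^{-x/2}$ for $x\ge0$,

$$\int t^2m(1-m)B\ \ge\ \frac{h^2}2\int t^4e^{-3h^2t^2/4}B=\pi h^2\|g''\|^2\ \ge\ \frac{35\pi h^2}{243\,(s_Y^2+3h^2/4)^{5/2}} .$$

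Also, $n^{-1}\int t^2m^2(1-B)\le\sqrt\pi/(2nh^3)$. By (A.3), $M_Y'(h)\ge0$ as soon as $h^2/(s_Y^2+3h^2/4)\ge\kappa_n^2$. This is the stated condition, because $3\kappa_n^2/4<1$ for all $n\ge1$. □

**Proof of Theorem 3.2.** By (2.2), $a_0(t)-a_v(t)=\tau\sigma^4|t|^4G(\sigma t)$, where

$$G(u)=\frac{\operatorname{Re}\phi_Z(u)-|\phi_Z(u)|^2}{|u|^2}-\frac{(d+6)\tau}{16}|\phi_Z(u)|^2 .$$

The function $G$ is bounded, since $|1-\phi_Z(u)|\le|u|^2/2$. As $u\to0$, it tends to $G_0=1/2-(d+6)\tau/16$.

For $h\ge0$, let $P_h$ be the probability measure proportional to $|t|^4m|\phi_X|^2dt$. As $m$ is nonincreasing in $|t|$, we have $P_h(|t|>T)\le P_0(|t|>T)$ for all $T$. Hence $\int G(\sigma t)\,dP_h\to G_0$ as $\sigma\to0$, uniformly in $h\ge0$. So, for $\sigma\le\sigma_0$, $\Gamma(h)$ has the sign of $G_0$ for all $h\ge0$. Part (i) follows from Theorem 2.1. Part (ii) follows from Theorem 3.1, because $A(0)-A(v)=\Gamma(0)$. □

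**Proof of Theorem 4.1.** Here $m=\phi_K$, $m_h(t)=m(ht)$, and integrals are over $(0,\infty)$. For a function $\beta\ge0$, define

$$\mathcal M(h)=\int\{(1-m_h)^2\beta+m_h^2\},\qquad\mathcal D(h)=\int t^2m_h\{(1-m_h)\beta-m_h\}.$$

We first find a $\beta$ for which $\mathcal M$ is minimized only at $h=1$ and $\mathcal D(1)<0$. We then approximate $\beta$ by $n|\phi_X|^2$. The starting point is the spectrum for which $K$ is the optimal kernel in the sense of Watson and Leadbetter (1963).

*(a) Choice of $\beta$.* On the open set $O=\{t>0:m(t)>0\}$, the functions $m'(t)$ and $tm(t)$ are linearly independent. Otherwise $m(t)=e^{-\gamma t^2}$ on the component of $O$ adjacent to zero, that component would be $(0,\infty)$ by continuity, and $K$ would be normal. So there is a continuous function $u$, with compact support in $O$, such that

$$\int(1-m)\,t\,m'u=0,\qquad\int(1-m)\,t^2m\,u=-1 .$$

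Let $\beta=m/(1-m)+\delta u$, which is nonnegative for small $\delta>0$. Then $\mathcal D(1)=-\delta$, and

$$\mathcal M(h)-\mathcal M(1)=\int\frac{(m_h-m)^2}{1-m}+\delta\,r(h),\qquad r(h)=\int\{(1-m_h)^2-(1-m)^2\}u .$$

The first integral is at least $(h^{-1/2}-1)^2\int m^2$, by the triangle inequality. The function $r$ is bounded and twice continuously differentiable, and $r(1)=r'(1)=0$. Hence $|r(h)|\le C(h^{-1/2}-1)^2$ for some constant $C$ and all $h>0$. Fix $\delta$ so small that $\mathcal M(h)>\mathcal M(1)$ for all $h\ne1$.

Put $\ell(t)=\min(t^4,1)$. By Condition B, $\int\ell\beta<\infty$ and $\int\beta=\infty$.

*(b) Approximation of $\beta$.* We claim that there are densities $f_n$, with compactly supported characteristic functions $\phi_n$, such that $\int|\phi_n|^2\to0$ and $n\ell|\phi_n|^2dt\to\ell\beta\,dt$ weakly on $[0,\infty)$.

By a diagonal argument, it suffices to prove this with $\beta\,dt$ replaced by a measure with finitely many atoms, of masses $b_j$ at points $t_j>0$. With $q$ as in the proof of Theorem 2.2, $P=\int_{\mathbb R}|\phi_q|^2$ and $L=n^{1/2}$, take

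$$f_n(x)=L^{-1}q(x/L)\Big\{1+2\sum_j\Big(\frac{b_jL}{nP}\Big)^{1/2}\cos(t_jx)\Big\}.$$

For large $n$ this is a density. The measure $n|\phi_n|^2dt$ gives mass $b_j$ to $[t_j-1/L,t_j+1/L]$. The only other contribution to $n\int\ell|\phi_n|^2$ comes from $[0,1/L]$ and is $O(nL^{-5})=o(1)$. Finally, $\int|\phi_n|^2=O(1/L)$. This proves the claim.

*(c) Conclusion.* Take $f_X=f_n$, and choose $\sigma_n>0$ so small that $|\phi_Z(\sigma_nt)-1|\le n^{-2}$ on the support of $\phi_n$. Formulae (A.1) and (A.2) remain valid with $m_h$ in place of the normal factor.

The functions $(1-m_h)^2/\ell$ and $t^2m_h(1-m_h)/\ell$ extend continuously to $t=0$. They are jointly continuous in $(h,t)$, and bounded for $h$ in compact subsets of $(0,\infty)$. By (b), $\pi nM_Y(h_n)\to\mathcal M(h)$ whenever $h_n\to h\in(0,\infty)$. If $h_n\to0$, then $nM_Y(h_n)\to\infty$ because of the variance term. If $h_n\to\infty$, the same holds because of the bias term and $\int\beta=\infty$. It follows from (a) that every sequence of minimizers $h_Y$ tends to one.

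Dropping the nonpositive terms in $v^2$ from $M_0-M_v$, we get, for all $v>0$ and $h=h_Y$,

$$\frac{\pi n}v\{M_0(h)-M_v(h)\}\le\int t^2m_h\big\{n|\phi_n|^2\operatorname{Re}\phi_\varepsilon-nm_hB-m_h(1-B)\big\}.$$

The right side does not depend on $v$, and it tends to $\mathcal D(1)=-\delta<0$. Taking $n$ large completes the proof. □
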